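# CONFIDENCE SETS FOR THE GEOMETRY OF EXPECTED BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent copies of a random closed set whose oriented distance function is bounded by a known constant on a compact convex window. The expected boundary is the zero set of the mean of this function. We ask how much of its geometry can be learned. First, we prove a central limit theorem in the Lipschitz norm, with a continuously differentiable limit, under a sharp integral test on the one-point laws of the distance to the boundary. The observed boundaries may be fractal. Second, we show that inference valid for every law stops at one derivative. Under the same condition, functionals continuous in the Lipschitz norm have finite-sample confidence intervals that shrink to a point, while functionals discontinuous in some $C^{1,\gamma}$ norm never do. If the expected boundary is also smooth and nondegenerate, a linear combination of intrinsic volumes has intervals of length $O_P(n^{-1/2})$ exactly when it involves only volume, surface area and Euler characteristic. Third, we give a finite-sample rule certifying that the expected boundary is nondegenerate and isotopic to its estimate. Its critical value depends only on the confidence level, and it eventually succeeds whenever any valid test can detect nondegeneracy.

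*Key words and phrases.* random closed set, oriented distance function, honest confidence interval, intrinsic volumes, isotopy.

## 1. Introduction

A sample of shapes is often summarized by an average shape, and the questions asked of that average are geometric. An anatomist who averages segmented organs, for example, wants to know the surface area of the result and whether a hole in it is real.

We study such questions for the average introduced by Jankowski and Stanberry [JS1]. The oriented distance function (ODF) of a closed set $A\subset\mathbb R^d$ is $b_A=d_A-d_{A^c}$, where $d_A$ is the distance to $A$. Given independent and identically distributed (IID) copies $\boldsymbol A_1,\dots,\boldsymbol A_n$ of a random closed set $\boldsymbol A$, put $f=E[b_{\boldsymbol A}]$ and $f_n=n^{-1}\sum_i b_{\boldsymbol A_i}$. On a window $\mathcal D$, the expected set, the expected boundary and their estimators are

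$$
\begin{aligned}
E[\boldsymbol A]&=\{x\in\mathcal D:f(x)\le0\}, & \Gamma&=\{x\in\mathcal D:f(x)=0\},\\
\bar{\boldsymbol A}_n&=\{x\in\mathcal D:f_n(x)\le0\}, & \Gamma_n&=\{x\in\mathcal D:f_n(x)=0\}.
\end{aligned}
$$

In [JS2], Jankowski and Stanberry show that $\mathbb Z_n=\sqrt n(f_n-f)$ converges in $C(\mathcal D)$ to a Gaussian field $\mathbb Z$, and use the quantiles of $\sup|\mathbb Z|$ to enclose $\Gamma$. Confidence regions have since been developed for many level set problems [MP, CGW, SSS, QP].

Such a region says where $\Gamma$ lies, but a surface inside a thin region can have arbitrarily large area and any number of components. Confidence sets for persistence diagrams [FLR+] likewise do not bound the number of small features. Kernel methods recover homology [BMT] and surface integrals [Qia] under assumptions on the target. Without assumptions, Donoho [Don] showed that there is no nontrivial upper confidence bound on, for instance, the number of modes of a density.

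ODFs raise a further difficulty, since they are not smooth. In [JS2], $\mathbb Z$ is shown to be Hölder continuous of every order below one, and its differentiability is treated only by a one-dimensional criterion. It is also noted there that the sample versions of the consistency conditions do not establish consistency.

This paper has three main results, all for IID samples with bounded ODFs.

The first shows that averaging restores first-order regularity. Under an integral condition on the laws of the real variables $|b_{\boldsymbol A}(x)|$, the field $\mathbb Z_n$ converges in the Lipschitz norm and $\mathbb Z$ is continuously differentiable. If $\Gamma$ is also smooth and nondegenerate, the area of $\Gamma_n$ is asymptotically normal, even when every observed boundary has infinite area.

The second locates the limit of inference that is valid for all laws. Continuity of a functional in the Lipschitz norm suffices for its confidence intervals to shrink at the laws just described. Continuity in every $C^{1,\gamma}$ norm is necessary at any law. At smooth nondegenerate boundaries, this separates volume, area and Euler characteristic from all the other intrinsic volumes.

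The third needs no regularity of the law. A quantitative sample version of the consistency conditions certifies both those conditions and the isotopy type of $\Gamma$, with no multiplicity correction and no sample splitting. This follows from a general theorem on discrete features of a distribution.

Several of our tools are classical. The confidence ball of Section 3 is a Rademacher bound [Kol, BBL]. The lower bounds use contamination, as in [BS, Don], and resampling, as in [Bar]. Controlling random gradients through convexity is familiar from M-estimation [Nie], and laws of large numbers for generalized gradients appear in [SX]. The closest precedents for Section 4 are discussed there.

Section 2 treats the fluctuations of $f_n$, Section 3 confidence intervals, and Section 4 topology. Section 5 gives two applications outside set estimation. The proofs are collected in the Appendix.

**1.1. Notation and Assumptions.** The window $\mathcal D\subset\mathbb R^d$ is compact and convex with nonempty interior. Complements and boundaries are taken in $\mathbb R^d$, and $B_h(x)$ is a closed ball. If $\partial A\ne\emptyset$, then $b_A$ is 1-Lipschitz on $\mathbb R^d$ and $|b_A|=d_{\partial A}$ [DZ].

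Fix $\alpha\in(0,1/2)$ and $R>\operatorname{diam}\mathcal D$. Let $\mathcal A$ be the family of closed sets $A$ with $\partial A\neq\emptyset$ and $|b_A|\le R$ on $\mathcal D$, with the $\sigma$-field generated by the maps $A\mapsto b_A(x)$. It contains every nonempty closed subset of $\mathcal D$. The model $\mathcal P$ consists of **all** laws on $\mathcal A$. We write $P$ for the law of $\boldsymbol A$, $P_n$ for the empirical measure, and $f_Q$ for the mean ODF under a law $Q$.

The space $\mathrm{Lip}(\mathcal D)$ carries the norm

$$
\|g\|=\max\Big\{R^{-1}\sup_{\mathcal D}|g|,\ \sup_{x\ne y\in\mathcal D}\frac{|g(x)-g(y)|}{|x-y|}\Big\},
$$

so that $\|b_A\|\le1$ on $\mathcal A$. Weak convergence in this space is understood as in [VW], and outer probability is used where needed. For $0<\gamma\le1$ and $\varphi:\mathbb R^d\to\mathbb R$, put $\|\varphi\|_{1,\gamma}=\sup|\varphi|+\sup|\nabla\varphi|+[\nabla\varphi]_\gamma$, where $[\cdot]_\gamma$ is the Hölder seminorm. Positive constants $c,C$ may change from line to line.

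## 2. Consistency and Fluctuations

Let $u(x)=E|b_{\boldsymbol A}(x)|$ be the mean distance from $x$ to $\partial\boldsymbol A$. We use the following conditions.

**(B1)** There is a nondecreasing function $m$ on $(0,1]$, with $m(0+)=0$, such that for all $x\in\mathcal D$, $0<h\le1$ and $|e|=h$,

$$
\mathrm{pr}\big(|b_{\boldsymbol A}(x)|\le h\big)\le m(h),\qquad 2u(x)-u(x+e)-u(x-e)\le h\,m(h).
$$

**(B2)** $\displaystyle\int_0^{1/2}\sqrt{\frac{m(h)}{\log(1/h)}}\,\frac{dh}{h}<\infty$.

The second inequality in (B1) holds if $\nabla u$ has modulus of continuity $m/2$. Condition (B2) holds if $m(h)=O(\log^{-1-\varepsilon}(1/h))$ for some $\varepsilon>0$. Neither condition involves the joint law of the ODF at two points, or smoothness of the observed sets.

**Theorem 2.1.** *Let $P\in\mathcal P$.*

1. *Under (B1), $E\|f_n-f\|\to0$.*
2. *Under (B1) and (B2), $\mathbb Z_n\Rightarrow\mathbb Z$ in $\mathrm{Lip}(\mathcal D)$ and $\sup_nE\|\mathbb Z_n\|<\infty$. Almost surely, $\mathbb Z$ is continuously differentiable in the interior of $\mathcal D$.*
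3. *Let $m$ be continuous and nondecreasing, with $m(0+)=0$ and $m(h)\ge\sqrt h$, and suppose that (B2) fails. Then some law in $\mathcal P$ satisfies (B1) with a constant multiple of $m$, while its field $\mathbb Z$ is almost surely not Lipschitz on any ball in $\mathcal D$.*

For geometric consequences we add a condition on the mean.

**(B3)** $d\ge2$, $\Gamma\neq\emptyset$, $f>0$ on $\partial\mathcal D$, and near $\Gamma$ the function $f$ is $C^\infty$ with $\nabla f\ne0$.

Under (B3), put $\nu=\nabla f/|\nabla f|$ and $H=\operatorname{div}\nu$. Area means the Hausdorff measure $\mathcal H^{d-1}$.

**Corollary 2.2.** *Assume (B1)–(B3). With probability tending to one,*

$$
\Gamma_n=\partial\bar{\boldsymbol A}_n=\{x+v_n(x)\nu(x):x\in\Gamma\},
$$

*where $\sup|v_n|$ and the Lipschitz constant of $v_n$ are $O_P(n^{-1/2})$. Moreover,*

$$
\sqrt n\begin{pmatrix}\mathrm{Vol}(\bar{\boldsymbol A}_n)-\mathrm{Vol}(E[\boldsymbol A])\\ \mathcal H^{d-1}(\Gamma_n)-\mathcal H^{d-1}(\Gamma)\end{pmatrix}
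\Rightarrow-\int_\Gamma\begin{pmatrix}1\\H\end{pmatrix}\frac{\mathbb Z}{|\nabla f|}\,d\mathcal H^{d-1}.
$$

EXAMPLE 1 (rough set with random position). Let $\boldsymbol A=\boldsymbol B+\xi$ lie in the interior of $\mathcal D$. Here $\xi$ has a compactly supported $C^\infty$ density $p$, and $\boldsymbol B$ is an independent nonempty random compact set with $E\,\mathrm{Vol}\{d_{\partial\boldsymbol B}\le h\}\le Ch^\beta$ for $h\le 1$, where $0<\beta\le1$. Then $\mathrm{pr}(|b_{\boldsymbol A}(x)|\le h)\le Ch^\beta\sup p$. Both $u$ and $f$ are convolutions of $p$ with Lipschitz functions, so they are smooth with bounded Hessians. Hence (B1) and (B2) hold.

Suppose also that $d\ge2$, $|\xi|\le1/2$ and $B_{1-\delta}(0)\subset\boldsymbol B\subset B_{1+\delta}(0)$. Then $f$ is within $C\delta$ in $C^1$ of the convex function $p*(|\cdot|-1)$, which is negative at the origin. So (B3) holds for small $\delta$. The boundary of $\boldsymbol B$ may be any fractal of box dimension less than $d$ that fits these constraints.

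## 3. Confidence Sets for Geometric Functionals

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, and define

$$
\widehat R_n=E_\varepsilon\Big\|\frac1n\sum_{i=1}^n\varepsilon_ib_{\boldsymbol A_i}\Big\|,\qquad r_n=2\widehat R_n+\sqrt{18\log(1/\alpha)/n}.
$$

**Proposition 3.1.** *For all $P\in\mathcal P$ and all $n$, $\mathrm{pr}(\|f_n-f\|\le r_n)\ge1-\alpha$. Under (B1), $Er_n\to0$. Under (B1) and (B2), $Er_n=O(n^{-1/2})$.*

Let $T$ be a real function on a class $\mathcal S$ of subsets of $\mathcal D$. We write $T(g)$ for $T(\{x\in\mathcal D:g(x)\le0\})$ when this set belongs to $\mathcal S$. A closed interval in $[-\infty,\infty]$, computed from the sample, is *honest* if, for every $P\in\mathcal P$ with $E[\boldsymbol A]\in\mathcal S$, it contains $T(f)$ on an event of probability at least $1-\alpha$.

Let $\widehat I_n$ be the smallest closed interval containing all values $T(g)$ with $\|g-f_n\|\le r_n$.

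**Theorem 3.2.** *The interval $\widehat I_n$ is honest. For $P\in\mathcal P$ with $E[\boldsymbol A]\in\mathcal S$, the following hold.*

1. *If (B1) holds and $T$ is continuous at $f$ for $\|\cdot\|$, the length of $\widehat I_n$ tends to zero in probability. If also (B2) holds and $|T(g)-T(f)|\le C\|g-f\|$ near $f$, the length is $O_P(n^{-1/2})$.*
2. *Suppose that $\|\varphi_k\|_{1,\gamma}\to0$ for some $\gamma\in(0,1]$, and that $T(f+\varphi_k)\to t\in[-\infty,\infty]$. Then, for every $n$, every honest interval contains $t$ with probability at least $1-\alpha$ under $P$.*

*In particular, if $T$ is discontinuous at $f$ for some norm $\|\cdot\|_{1,\gamma}$, there is $c>0$ such that every honest interval, for every $n$, has length at least $c$ with probability at least $1-2\alpha$.*

Thus (B1) and (B2) affect only the length of $\widehat I_n$, and never its coverage. The theorem does not decide functionals that are continuous for every $\|\cdot\|_{1,\gamma}$ but not for $\|\cdot\|$.

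Part 2 requires laws with prescribed mean ODFs. A single ODF is very constrained, but mixtures are not.

**Proposition 3.3.** *For each $\gamma\in(0,1]$ there is $c_\gamma>0$, depending also on $\mathcal D$ and $R$, such that every $\varphi$ with $\|\varphi\|_{1,\gamma}\le c_\gamma$ agrees on $\mathcal D$ with $f_Q$ for some $Q\in\mathcal P$.*

**3.1. Intrinsic Volumes.** Let $\mathcal S$ be the class of compact domains with $C^\infty$ boundary in the interior of $\mathcal D$, not necessarily connected. For $M\in\mathcal S$, the intrinsic volume $V_d(M)$ is the volume. For $k<d$, $V_k(M)$ is a fixed positive multiple of $\int_{\partial M}\sigma_{d-1-k}\,d\mathcal H^{d-1}$, where $\sigma_j$ is the $j$th elementary symmetric function of the principal curvatures. In particular, $V_{d-1}$ is half the area and $V_0$ is the Euler characteristic.

**Theorem 3.4.** *Let $T=\sum_{k=0}^dc_kV_k$, and let $P\in\mathcal P$ satisfy (B3).*

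1. *If $c_k=0$ for all $1\le k\le d-2$, and (B1) and (B2) hold, then $\widehat I_n$ has length $O_P(n^{-1/2})$.*
2. *If $c_k\ne0$ for some $1\le k\le d-2$, then for every $n$ every honest interval is unbounded with probability at least $1-\alpha$ under $P$.*

In $\mathbb R^3$, therefore, three of the four Minkowski functionals have root-$n$ honest intervals under (B1)–(B3), while the integral of mean curvature has no useful honest interval. Part 2 concerns validity over all of $\mathcal P$, and does not exclude inference on curvature in smaller models.

## 4. The Topology of the Expected Boundary

**4.1. Definition.** For $g\in\mathrm{Lip}(\mathcal D)$ and an interior point $x$, the Clarke gradient $\partial g(x)$ is the convex hull of the limits of $\nabla g(y)$ as $y\to x$. Let $s_g(x)$ be the distance from $0$ to $\partial g(x)$, and put $s_g=0$ on $\partial\mathcal D$. The *margin* of $g$ is

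$$
\kappa(g)=\min_{x\in\mathcal D}\Big\{\frac{g(x)^2/R^2+s_g(x)^2}{2}\Big\}^{1/2}.
$$

The minimum is attained because $s_g$ is lower semicontinuous. We call $g$ *nondegenerate* if $\kappa(g)>0$. Its zeros are then interior points and none is a local extremum, so the consistency conditions (2.3) and (2.4) of [JS2] hold at level zero.

Write $g\simeq g'$ if there is a continuous family $(h_t)_{0\le t\le1}$ of homeomorphisms of $\mathcal D$, fixing $\partial\mathcal D$, with $h_0$ the identity and $\operatorname{sign}g'(h_1(x))=\operatorname{sign}g(x)$ for all $x$. If $f_n\simeq f$, then $\Gamma_n$ and $\Gamma$ have the same components, nested, knotted and linked in the same way.

**Proposition 4.1.** *If $\kappa(g)>0$, then $g'\simeq g$ whenever $\|g'-g\|$ is small enough.*

**4.2. Testing and Selection.** A test can reject degeneracy without saying which nondegenerate type is the true one. The next theorem shows that the type of the estimate may then be reported at no further cost. It applies to any discrete feature of a law on any measurable space $\mathcal X$.

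**Theorem 4.2.** *Let $\Delta$ be a set of laws on $\mathcal X$. Let $\tau$ be a function on the laws outside $\Delta$ that is constant on every line segment avoiding $\Delta$. Suppose that a measurable set $W\subset\mathcal X^n$ satisfies*

$$
(Q_1\otimes\dots\otimes Q_n)(W)\le\alpha\quad\text{whenever}\quad\frac1n\sum_{i=1}^nQ_i\in\Delta.\tag{4.1}
$$

*Given an IID sample from any law $P$, assert that $P\notin\Delta$ and $\tau(P)=\tau(P_n)$ if the sample lies in $W$, and assert nothing otherwise. Then every event on which a false assertion is made has probability at most $\alpha$.*

Condition (4.1) asks the test to keep its level for independent observations with different laws. Tests based on Hoeffding's inequality do so.

If $\Delta$ is a union of simpler hypotheses, (4.1) holds when each is tested at level $\alpha$ and all must be rejected. That is the intersection–union principle [Ber]. The content of Theorem 4.2 is that the reported value of $\tau$ may be chosen from the same data. Results in this spirit are known for selecting the largest means in Gaussian models and certain exponential families [HF, Soo], where the proofs condition on a polyhedral selection event. Here the regions need not be convex, and there is no parametric model. The proof uses the method of conditional expectations [AS].

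**4.3. Confidence Statements.** Put $q=1+\sqrt{2\log(1/\alpha)}$, which is about $3.45$ for $\alpha=0.05$. We say that the sample is *certified* if

$$
\sqrt n\,\kappa(f_n)>q.
$$

**Theorem 4.3.** *Let $P\in\mathcal P$ be arbitrary.*

1. *For every $n$, the probability that the sample is certified while $\kappa(f)=0$ or $f_n\not\simeq f$ is at most $\alpha$.*
2. *The margin $\kappa(f_n)$ converges almost surely to a constant $\kappa_*\le\kappa(f)$. Under (B1), $\kappa_*=\kappa(f)$.*
3. *If $\kappa_*>0$, there is $c>0$ such that, for large $n$, the sample is certified and $f_n\simeq f$ with probability at least $1-e^{-cn}$.*
4. *If $\kappa_*=0$, then for every $n$, every level $\alpha$ test of the hypothesis $\{Q\in\mathcal P:\kappa(f_Q)=0\}$ rejects with probability at most $\alpha$ under $P$.*

The critical value involves neither the dimension nor the covariance of $\mathbb Z$, although the sample size needed for certification may depend on both. By parts 3 and 4, the rule eventually succeeds at every law where any test of degeneracy has power above its level.

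EXAMPLE 2 (interval or end points). Let $\boldsymbol A=[0,1]$ with probability $p$ and $\boldsymbol A=\{0,1\}$ otherwise, with $\mathcal D=[-1,2]$. This is Example 7 of [JS2]. For $p=1/2$ the estimator is inconsistent, yet the sample consistency conditions hold about half of the time. Certification then has probability at most $\alpha$. For $p>1/2$ we have $\|f_n-f\|\to0$ and $\kappa(f)>0$, so part 3 applies.

## 5. Further Examples

**5.1. Counting Modes.** Let $K$ be a $C^2$ kernel on $\mathbb R^d$, scaled so that its gradient and the operator norm of its Hessian are bounded by one, and put $g_Q=K*Q$. Let $\Delta$ consist of the laws for which $g_Q$ has a critical point on $\partial\mathcal D$ or a degenerate critical point in $\mathcal D$. Let $\tau(Q)$ list the numbers of critical points of each index in $\mathcal D$. By compactness and the implicit function theorem, $\tau$ is constant on segments avoiding $\Delta$.

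Let $W$ be the event that

$$
|\nabla g_{P_n}(x)|^2+1_{\{x\notin\partial\mathcal D\}}|\nabla^2g_{P_n}(x)e|^2>2q^2/n\quad\text{for all }x\in\mathcal D,\ |e|=1.
$$

If $n^{-1}\sum Q_i\in\Delta$, there is a fixed pair $(x,e)$ at which half the left side is the squared norm of an average of independent vectors of norm at most one, and this average has mean zero. Its expected norm is at most $n^{-1/2}$, so (R1) of the Appendix gives (4.1). Thus $W$ certifies the exact number of modes in $\mathcal D$ of the smoothed density $g_P$, in every dimension and for every $P$.

**5.2. Ranking Means.** Let $\mathcal X=[0,1]^J$, let $\Delta$ consist of the laws with two equal coordinate means, and let $\tau$ be the ordering of the means. Let $W$ be the event that all pairs of sample means differ by more than $\sqrt{2\log(2/\alpha)/n}$. Hoeffding's inequality for one tied pair gives (4.1). Hence $W$ certifies the entire ranking, for any $J$ and any dependence between coordinates.

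## Appendix

**A.1. Standard Results.** We use the following facts.

**(R1)** [McD] If a function $F$ of $n$ independent variables changes by at most $a/n$ when one variable is changed, then $\mathrm{pr}(F-EF\ge t)\le\exp(-2nt^2/a^2)$ for $t>0$.

**(R2)** [VW, Theorems 2.4.1, 2.5.6, 2.14.2] Let a uniformly bounded class have finite $L^2(P)$ bracketing numbers $N(\epsilon)$. Then $E\sup|P_n-P|\to0$. If $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$, then $\sqrt n\,E\sup|P_n-P|$ is bounded, and the empirical process converges weakly to a tight Gaussian process with uniformly $L^2(P)$-continuous paths.

**(R3)** (Fernique; see [LT, Chapter 13].) Let $G$ be a stationary, mean-square continuous Gaussian process on $\mathbb R$, and let $N(\epsilon)$ be the covering numbers of an interval in its $L^2$ metric. If $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon=\infty$, then $G$ is almost surely unbounded on the rationals of that interval.

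**(R4)** [Cla, Chapter 2] The Clarke gradient is compact, convex and upper semicontinuous, and $\partial(g+g')\subset\partial g+\partial g'$. Its definition is unchanged if $y$ is required to avoid a given null set. Along a smooth curve $z$, we have $(g\circ z)'\in\langle\partial g(z),z'\rangle$ almost everywhere.

**(R5)** [Rei] Under a compactly supported variation of a hypersurface in $\mathbb R^d$ with normal speed $w$, the derivative of $\int\sigma_j$ is $\pm(j+1)\int\sigma_{j+1}w$, the sign depending only on conventions.

**A.2. Proofs.** Put $t_k=\exp(-2^k)$. By monotonicity, (B2) is equivalent to

$$
\sum_k2^{k/2}\sqrt{m(t_k)}<\infty.\tag{A-1}
$$

Let $\omega_A(x,h)$ be the minimum, over $\xi\in\mathbb R^d$, of the Lipschitz constant of $b_A-\langle\xi,\cdot\rangle$ on $B_h(x)$. Then $\omega_A\le1$, and a minimizer has $|\xi|\le2$.

**Lemma A.1.** *Under (B1), for $x\in\mathcal D$ and $h\le1/(16d)$,*

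$$
E\,\omega_{\boldsymbol A}(x,h)\le C\{m(\sqrt h)+\sqrt h\},
$$

*where $C$ depends only on $d$.*

*Proof.* Put $\rho=|b_{\boldsymbol A}(x)|$, $r=2\sqrt d\,h\le\sqrt h/2$ and $G=\{\rho>\sqrt h\}$. For the coordinate vectors $e_i$, define

$$
\delta_i=2|b_{\boldsymbol A}(x)|-|b_{\boldsymbol A}(x+re_i)|-|b_{\boldsymbol A}(x-re_i)|.
$$

On $G$, the function $b_{\boldsymbol A}$ has constant sign on $B_{\rho/2}(x)$. The function

$$
\psi(y)=|y-x|^2/\rho-|b_{\boldsymbol A}(y)|=\sup_{a\in\partial\boldsymbol A}\{|y-x|^2/\rho-|y-a|\}
$$

is convex on this ball, since the Hessian of $|y-a|$ is at most $2/\rho$ there.

Subtract from $\psi$ a supporting affine function at $x$, obtaining a convex function $\tilde\psi\ge0$ with $\tilde\psi(x)=0$. We have

$$
\tilde\psi(x+re_i)+\tilde\psi(x-re_i)=\delta_i+2r^2/\rho.
$$

The convex hull of the points $x\pm re_i$ contains $B_{2h}(x)$. Hence $0\le\tilde\psi\le S$ on $B_{2h}(x)$, where $S=\sum_i(\delta_i+2r^2/\rho)$. By convexity, $\tilde\psi$ is $(S/h)$-Lipschitz on $B_h(x)$. Therefore, on $G$,

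$$
\omega_{\boldsymbol A}(x,h)\le S/h+2h/\rho\le h^{-1}\sum_i\delta_i+C\sqrt h.
$$

Since $|\delta_i|\le2r$, condition (B1) gives

$$
E[\delta_i1_G]\le E\delta_i+2r\,\mathrm{pr}(G^c)\le3r\,m(\sqrt h).
$$

The event $G^c$ contributes at most $m(\sqrt h)$. □

*Proof of Theorem 2.1, parts 1 and 2.* Consider the class of functions on $\mathcal A$ consisting of $b_A(x)/R$ and the quotients $q_{x,y}(A)=\{b_A(x)-b_A(y)\}/|x-y|$, with $x\ne y$ in $\mathcal D$. Recording these values and quotients embeds $\mathrm{Lip}(\mathcal D)$ isometrically as a closed subspace of a space of bounded functions. It identifies $\mathbb Z_n$ with the empirical process of the class.

Fix a small $h$ and put $\epsilon(h)^2=m(\sqrt h)+\sqrt h$. Cover $\mathcal D$ by $Ch^{-d}$ balls $B_{h/2}(z)$ with $z\in\mathcal D$, and the unit sphere by $Ch^{-d}$ caps of diameter $h$.

A pair with $|x-y|\le h/2$ lies in some $B_h(z)$, and its direction lies in some cap. The quotients belonging to one ball and one cap differ by at most $2\omega_A(z,h)+2h$. Their infimum and supremum are measurable, by continuity in $(x,y)$. Since $\omega_A^2\le\omega_A$, Lemma A.1 shows that they form a bracket of $L^2$ size at most $C\epsilon(h)$.

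For pairs with $|x-y|>h/2$, the quotient is $(C/h)$-Lipschitz in $(x,y)$, uniformly in $A$. These quotients and the values $b_A(x)/R$ therefore need only $Ch^{-4d}$ brackets of size $h$. Altogether,

$$
N(C\epsilon(h))\le Ch^{-4d}.
$$

Part 1 follows from (R2). The bracketing integral is at most $C+C\sum_k2^{k/2}\epsilon(t_k)$. This is finite under (A-1), because $\sqrt{t_k}=t_{k-1}$. So (R2) gives the convergence and the moment bound in part 2.

Finally, two quotients with the same direction and all end points in a ball $B_h(z)$, $z\in\mathcal D$, are within $C\epsilon(h)$ in $L^2$. By (R2), the corresponding quotients of $\mathbb Z$ are almost surely uniformly close as $h\to0$. Hence the partial derivatives of $\mathbb Z$ exist and are continuous. □

*Proof of Theorem 2.1, part 3.* Put $h_0=\min(R,1)$. Let $L$ have distribution function $m(t^2)/m(h_0^2)$ on $(0,h_0]$, and let $U$ be independent and uniform on $[0,2]$. Start with the points $L(k+U)$, for integer $k$. Add each interval $[L(2k+U),L(2k+1+U)]$ independently with probability $1/2$. Let $\boldsymbol A$ be the product of this set with $\mathbb R^{d-1}$. It is stationary, and its ODF is a function $b$ of the first coordinate.

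Given $L$, the variable $|b(t)|$ is uniform on $[0,L/2]$. Thus $u$ is constant, and

$$
\mathrm{pr}(|b(t)|\le h)\le\mathrm{pr}(L\le\sqrt h)+2\sqrt h\le Cm(h).
$$

This verifies (B1).

For each fixed $t$, the function $b$ is almost surely affine near $t$. By bounded convergence, $\mathbb Z$ has a mean-square derivative $G$, which is stationary, Gaussian and mean-square continuous.

Suppose that $L<|s-t|$ and that $s$ lies in one of the optional intervals. Given $(L,U)$, the slope $b'(s)$ is then a fair sign independent of $b'(t)$. Hence, for $|s-t|\ge h$ and $h\le h_0$,

$$
E\{G(s)-G(t)\}^2=\operatorname{var}\{b'(s)-b'(t)\}\ge\tfrac12\mathrm{pr}(L<h)=c\,m(h^2).
$$

Put $a_k=\sqrt{c\,m(t_{k+1})}/3$. On an interval of length $\ell$, we obtain $N(a_k)\ge\ell/t_k$ for large $k$. The entropy integral is thus at least a constant multiple of a tail of the series $\sum_k2^{k/2}(a_k-a_{k+1})$. Since $a_k\downarrow0$,

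$$
\sum_k2^{k/2}a_k\le C\sum_k2^{k/2}(a_k-a_{k+1}),
$$

and the left side diverges because (A-1) fails. By (R3), $G$ is almost surely unbounded on the rationals of every interval. Each $G(t)$ is an almost sure limit of difference quotients of $\mathbb Z$ along a subsequence, so $\mathbb Z$ is not Lipschitz on any ball. □

**Lemma A.2.** *Assume (B3), and let $\eta=\|g-f\|$ be small. Then*

$$
\{g=0\}=\partial\{g\le0\}=\{x+v(x)\nu(x):x\in\Gamma\},
$$

*where $\sup|v|$ and the Lipschitz constant of $v$ are $O(\eta)$, and $v=-(g-f)/|\nabla f|+O(\eta^2)$ on $\Gamma$. The set $\{g\le0\}$ is homeomorphic to $E[\boldsymbol A]$. Its volume and area differ from those of $E[\boldsymbol A]$ by $\int_\Gamma v+O(\eta^2)$ and $\int_\Gamma Hv+O(\eta^2)$, respectively.*

*Proof.* In a thin tube about $\Gamma$, put $F(x,t)=f(x+t\nu(x))$ and $G(x,t)=g(x+t\nu(x))$. For small $\eta$, the functions $f$ and $g$ have the same sign outside the open tube, and $G$ increases in $t$ at rate at least $c$. So $G(x,\cdot)$ has exactly one zero $v(x)$, and $|v|\le C\eta$.

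Since $F(\cdot,0)=0$, we have $|G(x,t)-G(x',t)|\le C(|t|+\eta)|x-x'|$. This gives the Lipschitz bound for $v$. The expansion of $v$ follows from

$$
0=G(x,v)=|\nabla f(x)|v+(g-f)(x)+O(v^2+\eta|v|).
$$

Reparametrizing each normal segment gives the homeomorphism.

The volume element of the tube is $1+O(t)$. With $S$ the shape operator of $\Gamma$, the Jacobian of $x\mapsto x+v\nu$ is almost everywhere

$$
\det\{(I+vS)^2+\nabla v\otimes\nabla v\}^{1/2}=1+Hv+O(v^2+|\nabla v|^2).
$$

The area formula completes the proof. □

*Proof of Corollary 2.2.* Apply Lemma A.2 with $g=f_n$. By Theorem 2.1, $\eta=O_P(n^{-1/2})$, so the remainders are $O_P(n^{-1})$. The leading terms are continuous linear functionals of $f_n-f$. □

*Proof of Proposition 3.1.* The symmetrization inequalities [VW, Lemmas 2.3.1, 2.3.6] and $\|f\|\le1$ give

$$
E\|f_n-f\|\le2E\widehat R_n,\qquad E\widehat R_n\le2E\|f_n-f\|+n^{-1/2}.
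$$

The variable $\|f_n-f\|-2\widehat R_n$ thus has nonpositive mean, and it satisfies (R1) with $a=6$. This proves coverage. The bounds on $Er_n$ follow from Theorem 2.1. □

*Proof of Proposition 3.3.* Let $\mathcal M=\{f_Q|_{\mathcal D}:Q\in\mathcal P\}$. It is closed under countable convex combinations. We first find two families in $\mathcal M$.

Put $R_0=R-\operatorname{diam}\mathcal D$. For a unit vector $e$, the functions $\pm\langle e,x-x_0\rangle+c$ are ODFs of half-spaces. Mixing them shows that

$$
\langle a,\cdot-x_0\rangle+c\in\mathcal M\quad\text{for }x_0\in\mathcal D,\ |a|\le1,\ |c|\le R_0.\tag{A-2}
$$

Next let $0<\lambda\le\lambda_0=R/(2\sqrt d)$, and let $\psi:\mathbb R^d\to[-1,1]$ be measurable. Centre balls of radius $\lambda$ at the points $x_j$ of a uniformly shifted cubic lattice of spacing $3\lambda$. Given the shift, replace the $j$th ball by its bounding sphere with probability $\{1+\psi(x_j)\}/2$. The union belongs to $\mathcal A$, and its ODF is

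$$
d_{\cup_jB_\lambda(x_j)}(x)+\sum_j\epsilon_j(\lambda-|x-x_j|)_+,
$$

where $\epsilon_j=1$ for a sphere and $\epsilon_j=-1$ for a ball. Let $K_\lambda$ be the probability density proportional to $(\lambda-|x|)_+$. By stationarity and scaling, taking means gives

$$
\lambda(a_d+a_d'\,\psi*K_\lambda)\in\mathcal M,\tag{A-3}
$$

with constants $a_d,a'_d>0$.

We now expand $\varphi$ in these functions. Put $\theta=4^{-1/\gamma}$ and $\lambda_k=\lambda_0\theta^k$, and define

$$
\phi_0=\varphi,\qquad \phi_{k+1}=\phi_k-\phi_k*K_{\lambda_k}.
$$

Then $[\nabla\phi_k]_\gamma\le2^k[\nabla\varphi]_\gamma$. Since $K_\lambda$ is even, Taylor's formula gives

$$
\sup|\phi_{k+1}|\le\lambda_k^{1+\gamma}2^k[\nabla\varphi]_\gamma\le C2^{-k}\lambda_{k+1}\|\varphi\|_{1,\gamma}.
$$

So $\varphi=\sum_k\phi_k*K_{\lambda_k}$, and the weights $w_k=\sup|\phi_k|/(a_d'\lambda_k)$ have sum at most $C\|\varphi\|_{1,\gamma}$.

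Combining the functions (A-3) with $\lambda=\lambda_k$, $\psi=\phi_k/\sup|\phi_k|$ and weights $w_k$ gives $\varphi+a_d\sum_kw_k\lambda_k$. Terms with $w_k=0$ are omitted. For small $c_\gamma$, the total weight is at most $1/2$ and the added constant is at most $R_0/2$. Use the remaining weight on a constant function from (A-2) to cancel it. □

*Proof of Theorem 3.2.* Honesty follows from Proposition 3.1. Every $g$ used in $\widehat I_n$ satisfies $\|g-f\|\le r_n+\|f_n-f\|$. Part 1 therefore follows from Proposition 3.1 and Theorem 2.1.

For part 2, choose $\delta_k\to0$ with $\delta_k>\|\varphi_k\|_{1,\gamma}/c_\gamma$. For large $k$, Proposition 3.3 gives a law $Q'_k$ with mean ODF $(1-\delta_k)\varphi_k/\delta_k$. The mixture $Q_k=(1-\delta_k)P+\delta_kQ'_k$ has mean ODF $(1-\delta_k)(f+\varphi_k)$.

An honest interval thus contains $T(f+\varphi_k)$ on an event $E_k$ with $Q_k^n(E_k)\ge1-\alpha$. Hence $P^n(E_k)\ge1-\alpha-n\delta_k$, and $P^n(\limsup_kE_k)\ge1-\alpha$. On this event the closed interval contains $t$.

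If $T$ is discontinuous, some such sequence has a limit $t\ne T(f)$. The interval contains both values with probability at least $1-2\alpha$. □

*Proof of Theorem 3.4.* Part 1 follows from Lemma A.2 and Theorem 3.2.

For part 2, let $j$ be the largest index in $\{1,\dots,d-2\}$ for which $\int\sigma_j$ has a nonzero coefficient in $T$. We construct perturbations that tend to zero in some $C^{1,\gamma}$ norm and along which $|T|\to\infty$.

*A single bump.* For a smooth function $\theta$ supported in the open unit ball of $\mathbb R^{d-1}$, let $J_i(\epsilon)$ be the integral of $\sigma_i$ over the graph of $\epsilon\theta$, where $i\ge1$. We can choose $\theta$ with $J_j(1)\ne0$. Otherwise (R5) would force $\sigma_{j+1}=0$ on all such graphs. That is false for a graph containing a spherical cap, because $j+1\le d-1$.

The function $J_j$ is real analytic on $\mathbb R$ and not identically zero. Hence $|J_j(\epsilon)|\ge c\epsilon^p$ for some integer $p\ge1$ and all small $\epsilon>0$. Put $\gamma=1/(p+2)$.

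*Local perturbations.* Choose Cartesian coordinates $(y,t)$ at a point of $\Gamma$ so that, on a small cylinder $\{|y|<y_0,|t|<t_*\}$ inside $\mathcal D$,

$$
f(y,t)=a(y,t)\{t-g_0(y)\}.
$$

Here $a>0$ and $g_0$ are smooth, $g_0(0)=0$, $\nabla g_0(0)=0$ and $|g_0|<t_*/4$. Let $0\le\chi\le1$ be smooth, supported in $(-t_*,t_*)$ and equal to one on $[-t_*/2,t_*/2]$.

For a smooth $w$ supported in $\{|y|\le y_0/2\}$ with $|w|<t_*/4$, put $\varphi=-a\chi(t)w(y)$. Then $\|\varphi\|_{1,\gamma}\le C\|w\|_{1,\gamma}$. The set $\{f+\varphi\le0\}$ is obtained from $E[\boldsymbol A]$ by replacing the graph of $g_0$ with that of $g_0+w$. It belongs to $\mathcal S$ and has the same Euler characteristic.

*Many bumps.* Take $w=w_1+w_2$. The first term is $w_1(y)=-g_0(y)\zeta(y/\rho)$, where $\zeta$ is a smooth cutoff equal to one on the unit ball. It flattens the graph on $\{|y|\le\rho\}$. Its $C^2$ norm is bounded, and $\|w_1\|_{1,\gamma}\le C\rho^{1-\gamma}$.

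Put $\lambda=\epsilon^{p+1}$. Let $w_2$ be a sum of $N\ge c(\rho/\lambda)^{d-1}$ translates of $\epsilon\lambda\theta(\cdot/\lambda)$, supported in disjoint balls inside the flat disc. Then $\|w_2\|_{1,\gamma}\le C\epsilon\lambda^{-\gamma}=C\epsilon^\gamma$.

Volume and area stay bounded. By scaling, $w_2$ changes $\int\sigma_i$ by $N\lambda^{d-1-i}J_i(\epsilon)$ for $i\ge1$. For fixed $\rho$ and small $\epsilon$, it follows that

$$
|T(f+\varphi)|\ge N\lambda^{d-1-j}(c\epsilon^p-C\lambda)-C\ge c\rho^{d-1}/\epsilon-C.
$$

Let $\rho\to0$, with $\epsilon\to0$ sufficiently fast. Along a subsequence, part 2 of Theorem 3.2 applies with $t=\infty$ or $t=-\infty$. □

*Proof of Proposition 4.1.* Let $Z=\{g=0\}$, which we may assume is nonempty. Each $x\in Z$ is an interior point with $0\notin\partial g(x)$. Separation, upper semicontinuity and a partition of unity give a smooth vector field $v$, compactly supported in the interior of $\mathcal D$, with $|v|\le1$ and the following property. For some $c>0$, the set $\{|g|\le c\}$ lies in the interior, and

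$$
\langle v(y),\xi\rangle\ge2c\quad\text{whenever }|g(y)|\le c,\ \xi\in\partial g(y).
$$

Let $\Phi_s$ be its flow, and choose $s_0>0$ with $2s_0\|g\|\le c$. By (R4), $g(\Phi_s(x))$ increases at rate at least $2c$ for $x\in Z$ and $|s|\le2s_0$. Thus $(x,s)\mapsto\Phi_s(x)$ is injective on the compact set $Z\times[-s_0,s_0]$, and is a homeomorphism onto its image.

The image $U$ of $Z\times(-s_0,s_0)$ is open. Indeed, a sign change of $g$ along an orbit persists along nearby orbits. Hence $|g|$ is bounded away from zero on $\mathcal D\setminus U$.

If $\|g'-g\|$ is small, then $g'$ has the sign of $g$ outside $U$ and increases at rate at least $c$ along each arc. It has exactly one zero $\Phi_{w(x)}(x)$ on the arc through $x\in Z$, where $w$ is continuous and $|w|<s_0$. On that arc, let $h_t$ be the piecewise linear reparametrization that fixes $\pm s_0$ and sends $0$ to $tw(x)$. Extend it by the identity outside $U$. This is the required isotopy. □

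*Proof of Theorem 4.2.* If $P\in\Delta$, the claim is a case of (4.1). Applying (4.1) to point masses also shows that $P_n\notin\Delta$ on $W$.

Let $P\notin\Delta$, and let $E\subset W$ be an event on which $\tau(P_n)\ne\tau(P)$. Suppose that $p_0=P^n(E)>\alpha$. By Fubini's theorem, we can choose $y_1,\dots,y_n$ successively so that

$$
p_k=(\delta_{y_1}\otimes\dots\otimes\delta_{y_k}\otimes P^{n-k})(E)
$$

is nondecreasing in $k$. Since $p_n>0$, the point $y=(y_1,\dots,y_n)$ lies in $E$.

For $0\le s\le1$, the product measure

$$
\delta_{y_1}\otimes\dots\otimes\delta_{y_{k-1}}\otimes\{(1-s)P+s\delta_{y_k}\}\otimes P^{n-k}
$$

gives $W$ probability at least $(1-s)p_{k-1}+sp_k>\alpha$. By (4.1), the average of its factors lies outside $\Delta$. As $k$ and $s$ vary, these averages form a polygonal path from $P$ to $n^{-1}\sum_i\delta_{y_i}$. The function $\tau$ is constant along this path, which contradicts $y\in E$. □

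Before applying this result, we settle measurability on the space of Lipschitz functions with $\|g\|\le1$, with the uniform topology. The support function of $\partial g(x)$ is an upper limit of countably many difference quotients, so $s_g(x)$ is Borel in $(g,x)$. Thus $\{\kappa\le c\}$ is the projection of a Borel set with compact sections, and is Borel [Kec, Theorem 28.8]. The set $\{g:g\simeq f\}$ is the projection of a Borel set of pairs of functions and isotopies, so it is universally measurable.

**Lemma A.3.** *Let $\boldsymbol A_1,\dots,\boldsymbol A_n$ be independent with laws $Q_1,\dots,Q_n\in\mathcal P$, and put $g=n^{-1}\sum_if_{Q_i}$. Then, for $t>0$ and either sign,*

$$
E\kappa(f_n)\le\kappa(g)+n^{-1/2},\qquad\mathrm{pr}\big(\pm\{\kappa(f_n)-E\kappa(f_n)\}\ge t/\sqrt n\big)\le e^{-t^2/2}.
$$

*Proof.* By (R4), $\kappa$ is 1-Lipschitz for $\|\cdot\|$. The second claim is therefore (R1) with $a=2$.

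Let $x$ attain $\kappa(g)$. The variable $U=|f_n(x)-g(x)|/R$ satisfies $EU^2\le1/n$. We find $V\ge0$ with

$$
s_{f_n}(x)\le s_g(x)+V,\qquad EV^2\le1/n.
$$

If $x\in\partial\mathcal D$, take $V=0$. Otherwise, let $\xi\in\partial g(x)$ have minimal norm. By the theorems of Rademacher and Fubini, at almost every $y$ all the functions $b_{\boldsymbol A_i}$ are almost surely differentiable. At such points $\nabla g(y)=E\nabla f_n(y)$. By (R4), there are finitely many convex weights $\lambda_l$ and deterministic sequences $y_{lk}\to x$ of such points with $\sum_l\lambda_l\nabla g(y_{lk})\to\xi$.

Put $\xi_k=\sum_l\lambda_l\nabla f_n(y_{lk})$. It is an average of $n$ independent vectors of norm at most one, and $E\xi_k\to\xi$. All its cluster points lie in $\partial f_n(x)$. So $V=\liminf_k|\xi_k-E\xi_k|$ has the required properties, by Fatou's lemma.

Finally, $\kappa(f_n)\le\kappa(g)+\{(U^2+V^2)/2\}^{1/2}$. Taking expectations proves the first claim. □

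*Proof of Theorem 4.3.* For part 1, take $\Delta=\{Q:\kappa(f_Q)=0\}$, and let $\tau(Q)$ be the class of $f_Q$ under $\simeq$. By Proposition 4.1, $\tau$ is locally constant, and hence constant, on each segment avoiding $\Delta$. Lemma A.3 gives (4.1) for the certification event. Theorem 4.2 applies.

For part 2, put $k_n=E\kappa(f_n)\in[0,1]$. Draw $n$ sets with replacement from a sample of size $N$. The indices are distinct with probability at least $1-n^2/N$, and given this event the new sample has law $P^n$. Lemma A.3, applied conditionally on the large sample, gives

$$
k_n-n^2/N\le k_N+n^{-1/2}.
$$

Thus $\liminf_Nk_N\ge k_n-n^{-1/2}$ for every $n$, and $k_n$ has a limit $\kappa_*$. Lemma A.3 gives $\kappa_*\le\kappa(f)$ and, with the Borel–Cantelli lemma, almost sure convergence. Under (B1), Theorem 2.1 gives $\kappa_*=\kappa(f)$.

For part 3, Lemma A.3 shows that $\kappa(f_n)>\kappa_*/2$ outside an event of exponentially small probability. For large $n$, this implies certification. Now apply part 1 at the level $\exp\{-(\sqrt n\kappa_*/2-1)^2/2\}$, whose critical value is $\sqrt n\kappa_*/2$.

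For part 4, let $W$ be the rejection region of the test, and fix $\delta\in(0,1)$. For a sample of size $N$, let $x_0$ attain $\kappa(f_N)$. Let $\xi\in\partial f_N(x_0)$ have minimal norm, with $\xi=0$ if $x_0\in\partial\mathcal D$. By (A-2), there is $\eta>0$, depending only on $\delta$, $R$ and $\mathcal D$, such that

$$
-\frac{1-\delta}{\delta}\{f_N(x_0)+\langle\xi,\cdot-x_0\rangle\}
$$

is the mean ODF of some $Q'\in\mathcal P$ whenever $\kappa(f_N)\le\eta$.

In that case $Q=(1-\delta)P_N+\delta Q'$ satisfies $f_Q(x_0)=s_{f_Q}(x_0)=0$. Hence $Q^n(W)\le\alpha$, and $P_N^n(W)\le\alpha+n\delta$. Taking expectations and using the resampling comparison from part 2, we obtain

$$
P^n(W)\le\alpha+n\delta+n^2/N+\mathrm{pr}\{\kappa(f_N)>\eta\}.
$$

Let $N\to\infty$ and then $\delta\to0$. The same argument applies to a randomized test. □
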